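# Exact and Uniformly Valid Inference in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first-stage coefficients in Q-learning are nonregular when later treatments are tied for some patients. The adaptive confidence interval of Laber, Lizotte, Qian, Pelham and Murphy keeps its level under local alternatives, but it is conservative at ties. We construct an interval whose limiting coverage is exactly nominal at every fixed law, with or without ties, and at least nominal uniformly over a class defined by moment and rank conditions. Its uniform overcoverage is at most any prescribed $\varepsilon>0$. Its length is uniformly of order $n^{-1/2}$, and it is equivalent to the full-sample Wald interval at regular laws. No margin condition is needed. The result extends to any number of stages and treatments, and to joint confidence regions. We show that $\varepsilon$ cannot be zero. We also settle a conjecture about the adaptive interval: shrinking it can always remove some of its conservatism, but cannot always remove all of it.

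## 1 Introduction

A dynamic treatment regime recommends a treatment at each stage of care on the basis of the patient's history. Such regimes are often estimated from sequentially randomized trials by Q-learning, which fits one regression per stage, working backwards from the last (Murphy 2005). Whether one initial treatment is better than another is then a question about the coefficients of the first-stage regression.

The response in that regression contains a maximum over later treatments. The coefficients are therefore not differentiable at laws under which later treatments tie (Robins 2004), and regular estimators do not exist there (Hirano and Porter 2012).

Existing methods respond in one of two ways. The first is to protect the level near ties and accept conservatism. Examples are the projection intervals of Robins (2004) and the adaptive confidence interval (ACI) of Laber et al. (2011, 2014). The main result of Laber et al. is that the ACI is asymptotically valid, also under local alternatives, and exact when ties have probability zero. They conjectured that any reduction of its conservatism would harm its performance elsewhere.

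The second is to seek exact coverage at ties. This is the aim of the $m$-out-of-$n$ bootstrap (Chakraborty et al. 2013), penalized Q-learning (Song et al. 2015) and softmax smoothing (Chen et al. 2023; Whitehouse et al. 2026). It is also the aim of online estimation of the optimal value (Luedtke and van der Laan 2016) and of calibration by an estimated directional derivative (Fang and Santos 2019; Namkoong 2026). Several of these methods allow nonparametric Q-functions, which we do not consider. Their two-sided exactness results, however, concern a fixed law. Convexity gives additional one-sided protection near ties (Hong and Li 2018; Fang and Santos 2019). A first-stage treatment effect is a difference of maxima, so it has no such protection on either side.

We obtain both guarantees from one procedure, the *level-adjusted interval* (LAI). It learns the later decision rules on one part of the sample and computes a Wald interval on another. Near ties bias this interval. We offset the resulting loss of coverage by letting the learning sample perturb the nominal level. The perturbation has mean zero at exact ties, vanishes for clear treatment effects, and is conservative in between. To our knowledge, this is the first root-$n$ confidence set for Q-learning coefficients that is both uniformly valid and exact at every law.

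Several ingredients are known. Evaluating a learned rule on fresh data underlies the method of Luedtke and van der Laan (2016), and screening patients for near ties is taken from Laber et al. (2011). Levels chosen from independent data appear as conditional error functions (Proschan and Hunsberger 1995) and as e-value weights (Ignatiadis et al. 2024). Enlarging a rejection region near a corner of the null hypothesis goes back at least to Berger (1989). The new step is a choice of level and sample allocation under which the gain in coverage dominates the loss from bias of either sign.

Section 2 treats two stages of binary treatment, and Section 3 gives the general result. Section 4 compares the LAI with the ACI and shows what cannot be improved. Section 5 discusses limitations. Proofs are in the supplement.

## 2 Two stages of binary treatment

We observe $n$ independent trajectories from a law $P$. Each consists of a history $H_t$, a treatment $A_t$ and an outcome $Y_t$ at stages $t=1,\dots,T$. In this section $T=2$ and $A_t\in\{1,2\}$, but we write the notation for general $T$. Terms with index $T+1$ are zero.

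The working model for the Q-function is $b_t(h,a)^\top\beta_t$, with known features $b_t$. It need not be correct. Put
$$B_t=b_t(H_t,A_t),\qquad \Sigma_t=PB_tB_t^\top,\qquad M_t=\max_a\|b_t(H_t,a)\|.$$
The population coefficients $\beta_t^*$ solve $Pg_t=0$ for $t=T,\dots,1$, where
$$g_t=B_t\Big\{Y_t+\max_a b_{t+1}(H_{t+1},a)^\top\beta^*_{t+1}-B_t^\top\beta_t^*\Big\}.\tag{1}$$
Q-learning solves the empirical versions of these equations. The target is $\theta=\theta(P)=c^\top\beta_1^*$, with $c\ne0$. Let $\Omega_t=\operatorname{Cov}(g_t)$ and $\Omega=\operatorname{Cov}(g_1,\dots,g_T)$.

For decision rules $d=(d_2,\dots,d_T)$, put $B_t^d=b_t(H_t,d_t(H_t))$. Define $\beta_t^d$ by $Pg_t^d=0$, where
$$g_t^d=B_t\{Y_t+B_{t+1}^{d\top}\beta_{t+1}^d-B_t^\top\beta_t^d\}.$$
The coefficient $\beta_t^d$ depends only on the rules after stage $t$. It is a smooth functional of $P$, with influence function and covariance
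$$\psi_t^d=\Sigma_t^{-1}\big\{g_t^d+(PB_tB_{t+1}^{d\top})\psi_{t+1}^d\big\},\qquad V_t^d=P\psi_t^d\psi_t^{d\top}.\tag{2}$$

Now let $T=2$, so that $\psi_2=\psi_2^d$ and $V_2=V_2^d$ do not depend on $d$. Put $D=b_2(H_2,1)-b_2(H_2,2)$ and $w=c^\top\Sigma_1^{-1}B_1$. Let $\Gamma$ be the residual variance of $c^\top\Sigma_1^{-1}g_1$ after linear regression on $g_2$. We measure the weight of the ties by
$$r(P)=P\big(W1\{D^\top\beta_2^*=0\}\big),\qquad W=\Gamma^{-1/2}|w|\,(D^\top V_2D)^{1/2}.$$

Fix $0<\varepsilon<\alpha<1/2$. Let $n_0=\lfloor\sqrt n\rfloor$, $\lambda_n=n^{-1/8}$, $z(a)=\Phi^{-1}(1-a/2)$ and
$$k(x)=(1-3x^2)e^{-x^2}.$$
The LAI uses consecutive blocks of the sample.

1. *Screen.* Run Q-learning on the first $n_0$ trajectories to obtain $\tilde\beta$. Let $\tilde W$ be the plug-in estimate of the function $W$ from this block, multiplied by $1\{|D^\top\tilde\beta_2|\le\lambda_nM_2\}$. Let $\tilde r$ be $\lambda_n$ plus the average of $\tilde W$ over the next $n_0$ trajectories.

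2. *Allocate.* Put $\kappa=\varepsilon\min(1,\tilde r^{2/3})$, $x=\tilde r^2/\kappa$, and
$$m=\Big\lceil\frac{(n-2n_0)x}{1+(T-1)x}\Big\rceil,\qquad N=n-2n_0-(T-1)m.\tag{3}$$

3. *Learn.* Compute the plug-in estimates $\hat\beta_2$ and $\hat V_2$ on the next $m$ trajectories. Let $d_2(h)$ be the smallest maximizer of $b_2(h,a)^\top\hat\beta_2$. Define the following function of the history, with $0/0=0$:
$$\hat Z=\sqrt m\,D^\top\hat\beta_2\big/(D^\top\hat V_2D)^{1/2}.$$

4. *Evaluate.* Hold $d$ fixed. Compute the plug-in estimates $\hat\theta=c^\top\hat\beta_1^d$ and $\hat V_1^d$ from the empirical measure $\mathbb P_N$ of the last $N$ trajectories. Let $\hat S$ be $\mathbb P_N\{\tilde Wk(\hat Z)\}/\tilde r$, truncated to $[-1,1]$. Report
$$\mathcal C_n=\Big[\hat\theta\pm z(\hat\alpha)\sqrt{c^\top\hat V_1^dc/N}\Big],\qquad\hat\alpha=\alpha+\kappa\hat S.$$

If a required matrix is singular or a block is empty, report the whole parameter space.

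The reason for the choice of $k$ is as follows. For a given history, $\hat Z$ is approximately $N(\tau,1)$, where $\tau$ is the standardized second-stage effect. The learned rule errs with probability about $\Phi(-|\tau|)$. Bias affects two-sided coverage only at second order, and (3) limits the expected loss to a weighted average of $\kappa\tau^2\Phi(-|\tau|)/4$. For $Z\sim N(\tau,1)$,
$$\mathbb Ek(Z)=-3^{-3/2}\tau^2e^{-\tau^2/3}\le-\tfrac14\tau^2\Phi(-|\tau|).\tag{4}$$
The adjustment thus pays for the loss at every $\tau$. Both sides vanish at $\tau=0$ and as $|\tau|\to\infty$, which are the only cases that persist under a fixed law.

Let $F=\sum_t\|B_t\|(|Y_t|+\|B_t\|+M_{t+1})$. We consider any class $\mathcal P$ of laws satisfying the following assumptions.

**(A1)** $F^2$ is uniformly integrable over $\mathcal P$.

**(A2)** The eigenvalues of $\Sigma_1,\dots,\Sigma_T$ and $\Omega$ are bounded away from zero over $\mathcal P$.

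For a single law, these are the moment and rank conditions of Laber et al. (2011, Supplement, Section 2.3), together with $P\|B_t\|^4<\infty$. Call $P$ *regular* if, almost surely and for each $t\ge2$, all maximizers of $b_t(H_t,a)^\top\beta_t^*$ have the same feature vector. Write $d^*$ for rules that select such maximizers.

**Theorem 2.1 (Exact and uniformly valid coverage).** *Assume (A1) and (A2).*

1. *Coverage is uniformly controlled:*
$$1-\alpha\le\liminf_n\inf_{P\in\mathcal P}\Pr\nolimits_P\{\theta(P)\in\mathcal C_n\}\le\limsup_n\sup_{P\in\mathcal P}\Pr\nolimits_P\{\theta(P)\in\mathcal C_n\}\le1-\alpha+\varepsilon.$$
2. *For every $P\in\mathcal P$, regular or not, $\Pr_P\{\theta(P)\in\mathcal C_n\}\to1-\alpha$.*
3. *There is a constant $K$ such that $\sup_{P\in\mathcal P}\Pr_P(\operatorname{diam}\mathcal C_n>K/\sqrt n)\to0$.*
4. *If $P$ is regular, then $N/n\to1$, $\hat\alpha\to\alpha$ and $\hat V_1^d\to V_1^{d^*}$ in probability, and*
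$$\hat\theta=\theta+\mathbb P_nc^\top\psi_1^{d^*}+o_P(n^{-1/2}),$$
*where $\mathbb P_n$ is the empirical measure of the whole sample.*

Corollary 2.3 of Laber et al. (2011) gives a coverage inequality for the ACI, with equality in the absence of ties. Part 2 gives equality at all laws. Part 1 covers all sequences in $\mathcal P$, whether or not they are local alternatives. Part 4 says that, at regular laws, the LAI is equivalent to the Wald interval computed from all $n$ trajectories with $d^*$ known.

**Remark 2.2.** Computing the LAI requires only least squares fits and averages. There is no resampling and no optimization over local parameters.

## 3 Extending the LAI to many stages, many treatments and joint inference

Let $T\ge2$ be arbitrary, with finitely many treatments at each stage. Let $\theta=C\beta_1^*\in\mathbb R^q$, where $C$ has rank $q$. Let $\Gamma$ be the residual covariance of $C\Sigma_1^{-1}g_1$ after linear regression on $(g_2,\dots,g_T)$.

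We use two recursions. The first bounds the effect on $\theta$ of a wrong decision at stage $t$:
$$\omega_2=\|\Gamma^{-1/2}C\Sigma_1^{-1}B_1\|,\qquad\omega_{t+1}=P(\omega_tM_t)\,\|\Sigma_t^{-1}B_t\|.$$
The second runs backwards and bounds standard errors at stage $t$:
$$|y|_t=(y^\top\Sigma_t^{-1}\Omega_t\Sigma_t^{-1}y)^{1/2}+P(\|\Sigma_t^{-1}B_t\|M_{t+1})\,v_{t+1}\|y\|,\qquad v_t=\max_{\|y\|=1}|y|_t.$$

For $t\ge2$ and a pair of treatments $j=(a,a')$ with $a<a'$, put
$$D_{tj}=b_t(H_t,a)-b_t(H_t,a'),\qquad W_{tj}=\omega_t|D_{tj}|_t.$$
Let $E_{tj}(\beta,\lambda)$ be the set of histories at which both treatments in $j$ come within $\lambda M_t$ of maximizing $b_t(H_t,\cdot)^\top\beta$. Write
$$E^*_{tj}=E_{tj}(\beta_t^*,0),\qquad\tilde E_{tj}=E_{tj}(\tilde\beta_t,\lambda_n),\qquad r(P)=\sum_{t,j}P(W_{tj}1_{E_{tj}^*}).$$

The four steps become the following.

1. Let $\tilde W_{tj}$ be the plug-in estimate of $W_{tj}$ from the first block, multiplied by $1_{\tilde E_{tj}}$. Compute $\tilde r$ as before, with $\tilde W=\sum_{t,j}\tilde W_{tj}$.

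2. Allocate by (3).

3. For $t=T,\dots,2$ in turn, take a new block of $m$ trajectories. Hold $d_{t+1},\dots,d_T$ fixed, and compute plug-in estimates $\hat\beta_t,\hat V_t$ of $\beta_t^d,V_t^d$ from this block alone. Let $d_t(h)$ be the smallest maximizer of $b_t(h,a)^\top\hat\beta_t$. Put $\hat Z_{tj}=\sqrt mD_{tj}^\top\hat\beta_t/(D_{tj}^\top\hat V_tD_{tj})^{1/2}$.

4. On the last block compute $\hat\theta=C\hat\beta_1^d$ and $\hat V_1^d$. Let $\hat S$ be $\sum_{t,j}\mathbb P_N\{\tilde W_{tj}k(\hat Z_{tj})\}/\tilde r$, truncated to $[-1,1]$, and put $\hat\alpha=\alpha+\kappa\hat S$. With $\chi_q^2(a)$ the upper $a$ quantile, report
$$\mathcal C_n=\big\{y:N(\hat\theta-y)^\top(C\hat V_1^dC^\top)^{-1}(\hat\theta-y)\le\chi_q^2(\hat\alpha)\big\}.$$

**Theorem 3.1.** *Under (A1) and (A2), all four conclusions of Theorem 2.1 hold for this region, with $C$ in place of $c^\top$.*

Coefficients at a later stage are covered by treating that stage as the first.

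## 4 Comparison with the ACI

We return to two stages of binary treatment and a scalar target. Fix $P$ satisfying (A1) and (A2), and define
$$\mathcal T=\{D^\top\beta_2^*=0\},\qquad f(\gamma)=\tfrac12P(w1_{\mathcal T}|D^\top\gamma|),\qquad h(v)=\sup_\gamma\{f(\gamma+v)-f(\gamma)\}.$$
Let $\bar\psi_1$ be the average of $\psi_1^{d}$ over the two optimal rules that always choose treatment 1, and always choose treatment 2, on $\mathcal T$. Let $(G,\mathbb V)$ be centered Gaussian with the covariance of $(c^\top\bar\psi_1,\psi_2)$. This vector is nondegenerate, and $\bar\sigma^2=\operatorname{Var}G\ge\Gamma$.

We use Theorems 2.1 and 2.2 of Laber et al. (2011), with their tuning conditions. After substituting $[x]_+=(x+|x|)/2$ and using the evenness of $f$, they give two facts.

- Under their local alternatives $P_n$ with second-stage drift $\gamma$, the full-sample Q-learning estimator satisfies $\sqrt n\{\hat\theta_Q-\theta(P_n)\}\rightsquigarrow G+f(\gamma+\mathbb V)-f(\gamma)$.
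- The bootstrap law of the ACI bounds $(\mathcal U,\mathcal L)$ converges in probability to the law of $(G+h(\mathbb V),\,G-h(\mathbb V))$.

The ACI therefore has endpoints $\hat\theta_Q\pm u/\sqrt n+o_P(n^{-1/2})$, where $u$ is the $1-\alpha/2$ quantile of $G+h(\mathbb V)$. The corresponding measure of half-length for the LAI is
$$\ell=\lim_{L\to\infty}\limsup_n\mathbb E_P\min\big(L,\tfrac12\sqrt n\operatorname{diam}\mathcal C_n\big).$$

**Theorem 4.1 (Gains in length).**

1. *Let $\hat u_s$ be the $1-\alpha$ bootstrap quantile of $\max(\mathcal U,-\mathcal L)$. The interval $\hat\theta_Q\pm\hat u_s/\sqrt n$ is asymptotically valid under $P$ and its local alternatives. Moreover, $\hat u_s$ converges in probability to a limit $u_s\le u$. If $f\not\equiv0$, then $u_s<u$, and the limiting coverage of the ACI exceeds $1-\alpha$.*
2. *Suppose that $0<r=r(P)\le1$ and that $w$ has one sign on $\mathcal T$. For a constant $K_0$ depending only on $\alpha$ and $\varepsilon$,*
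$$\ell\le z(\alpha)\bar\sigma\,(1+K_0r^{4/3}),\qquad u\ge z(\alpha)\bar\sigma+\Gamma^{1/2}r/120.$$

Part 1 refutes the conjecture of Laber et al. in their asymptotic framework, although the gain may be small. Part 2 shows that, at such a law, the LAI is both exact and shorter on average than the ACI once $r^{1/3}\bar\sigma/\Gamma^{1/2}$ is small enough.

Two natural strengthenings of Theorem 2.1 are false. Consider a trial without covariates, with independent uniform treatments and saturated working models. Fix $\vartheta>0$ and let
$$Y_1=\vartheta e_1,\qquad Y_2=s_{A_1}(\mu_{A_1A_2}+e_2),\qquad s_1=1,\quad s_2=\vartheta.\tag{5}$$
Here $e_1,e_2$ are independent standard normal variables, independent of the treatments. The first-stage treatment effect is
$$\theta(\mu)=\max(\mu_{11},\mu_{12})-\vartheta\max(\mu_{21},\mu_{22}).$$
The class $\|\mu\|\le1$ satisfies (A1) and (A2). Its local alternatives at zero are $\mu=2\gamma/\sqrt n$, for $\gamma\in\mathbb R^4$.

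**Theorem 4.2 (Limits of exactness).** *In model (5), let $\mathcal D_n$ be any confidence sets whose coverage has lower limit at least $1-\alpha$ under each of these local alternatives.*

1. *Suppose the coverage tends to $1-\alpha$ under each of them. Then for every $K$ there is one under which $\liminf_n\Pr(\operatorname{diam}\mathcal D_n>K/\sqrt n)\ge1-2\alpha$.*
2. *Let $\alpha\le1/4$, and let $\vartheta$ be sufficiently small, depending only on $\alpha$. If the coverage at $\mu=0$ tends to $1-\alpha$, then $\limsup_n\Pr_0(\mathcal D_n\subseteq\mathrm{ACI})<1$.*

Thus no procedure satisfies parts 1 and 3 of Theorem 2.1 with $\varepsilon=0$, and exactness at every law cannot be reached by shrinking the ACI. Part 1 adapts the analyticity argument of Hirano and Porter (2012); see also Andrews (2012).

## 5 Discussion

Uniform validity at the root-$n$ rate does not force conservatism at any fixed law. It does force some overcoverage under local alternatives, and the amount can be made arbitrarily small.

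We do not claim that the LAI is always shorter than the ACI. Its constants were chosen to keep the proof simple. It can be much longer when $r(P)^2/\varepsilon$ is large, in part because $r(P)$ ignores cancellation between positive and negative weights. Theorem 4.2 shows that an exact interval must sometimes extend beyond the ACI, but it does not say how far. Finding the shortest exact and uniformly valid interval remains open. Our results are also asymptotic in fixed dimension. We have not studied the small-sample behavior of the LAI or its sensitivity to the sample split.

# Supplement: Proofs

Theorem 2.1 is a special case of Theorem 3.1. To prove the uniform statements, we fix an arbitrary sequence $P_n\in\mathcal P$ and write $P$ for $P_n$.

The constant $K$ may change between occurrences but does not depend on the sequence. "With high probability" means with probability tending to one. When $P$ is applied to a data-dependent function, the data are held fixed. In pointwise bounds, $o_P$ and $O_P$ factors are uniform in the trajectory. Quantities that are undefined on an event of vanishing probability are set to zero there.

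## S.1 Results for fixed rules and for the screening step

**Lemma S.1.** *For all rules $d$, $\|\beta_t^d\|\le K$ and $\|\psi_t^d\|\le KF$. For any sequence of rules, the plug-in estimates from $n'\to\infty$ trajectories satisfy*
$$\hat\beta_t^d-\beta_t^d=\mathbb P_{n'}\psi_t^d+o_P(n'^{-1/2}),\qquad\hat V_t^d-V_t^d=o_P(1).$$
*If the eigenvalues of $V_t^d$ are bounded away from zero, the law of $\sqrt{n'}(V_t^d)^{-1/2}(\hat\beta_t^d-\beta_t^d)$ converges to $N(0,I)$ uniformly over convex sets. These statements also hold conditionally, in probability, when $d$ and $n'$ are determined by earlier blocks.*

*Proof.* The vector $\beta^d$ is one fixed smooth function of the means of $B_tB_t^\top$, $B_tY_t$ and $B_tB_{t+1}^{d\top}$. Each of these variables is bounded in norm by $F$. By (A1) and (A2), their means lie in a compact subset of the region where all $\Sigma_t$ are invertible. Chebyshev's inequality and Taylor's theorem give the bounds and the expansion, with derivative (2).

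The estimated influence function differs from $\psi_t^d$ by $o_P(1)F$. Uniform integrability gives the weak law for $\psi_t^d\psi_t^{d\top}$ and the Lindeberg condition. Weak convergence to $N(0,I)$ is uniform over convex sets (Ranga Rao 1962).

The conclusions hold along every sequence of laws, rules and diverging sample sizes, so they hold uniformly. The conditional statement follows because each new block is i.i.d. given the earlier ones. ∎

**Lemma S.2.** *We have $\tilde\beta_t-\beta_t^*=O_P(n^{-1/4})$, $W_{tj}\le KF$, and*
$$\tilde W_{tj}=\big\{(1+o_P(1))W_{tj}+O_P(n^{-1/4})F\big\}1_{\tilde E_{tj}}.\tag{6}$$
*With high probability,*
$$P\tilde W\le\tilde r\le K,\qquad m\ge n^{5/6}/K,\qquad N\ge n/K,\qquad N/m\le\kappa/\tilde r^2.\tag{7}$$
*If $P$ is fixed, then $P|\tilde W_{tj}-W_{tj}1_{E^*_{tj}}|\to0$ and $\tilde r\to r(P)$ in probability.*

*Proof.* The mean of $g_t$ over the first block is $O_P(n_0^{-1/2})$. The maximum in (1) is $M_{t+1}$-Lipschitz in the coefficient. Backward induction gives the rate for $\tilde\beta_t$. The estimates of $\Sigma_t$ have the same rate.

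By (A1), the estimates of $\Omega$ and $\Gamma$ are consistent. By (A2), the eigenvalues of $\Gamma$ and the ratios $|y|_t/\|y\|$ lie in $[1/K,K]$. Estimating these norms therefore introduces only factors $1+o_P(1)$.

Forward induction gives $\omega_t\le K\|B_{t-1}\|$ and
$$\tilde\omega_t=(1+o_P(1))\omega_t+O_P(n^{-1/4})\|B_{t-1}\|.$$
The induction step uses that the empirical mean of $\omega_tM_t$ is within $O_P(n^{-1/4})$ of its expectation. Since $\|B_{t-1}\|\|D_{tj}\|\le2F$, this proves (6).

Chebyshev's inequality on the second block gives $\tilde r=\lambda_n+P\tilde W+O_P(n^{-1/4})$, and hence the first part of (7). It follows that $n^{-1/6}\le x\le K$ with high probability. The rest of (7) follows from (3).

With high probability, $E^*_{tj}\subseteq\tilde E_{tj}\subseteq E_{tj}(\beta_t^*,2\lambda_n)$. For fixed $P$, the last set decreases to $E_{tj}^*$. Dominated convergence gives the final claim. ∎

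## S.2 A characterization of the bias and the level

From now on $d$ denotes the learned rules. Put
$$\Delta_t=\beta_t^d-\beta_t^*,\qquad\rho_t=\max_ab_t(H_t,a)^\top\beta_t^d-B_t^{d\top}\beta_t^d\ge0.$$

**Lemma S.3.**

1. $\|\Gamma^{-1/2}C\Delta_1\|\le\sum_{t\ge2}P(\omega_t\rho_t)$.
2. *We have $\Delta_t=O_P(m^{-1/2})$ and $\|g_t^d-g_t\|\le o_P(1)F$. For $t\ge2$, $\hat\beta_t-\beta_t^*=O_P(m^{-1/2})$.*
3. *With high probability, $V_t^d\succeq I/K$. Moreover, $CV_1^dC^\top\succeq(1-o_P(1))\Gamma$, and $(y^\top V_t^dy)^{1/2}\le(1+o_P(1))|y|_t$ uniformly in $y$.*
4. *If $P$ is fixed, then $\sqrt m\Delta_t=o_P(1)$.*

*Proof.* We have $\Delta_T=0$. Subtracting the normal equations gives
$$\Delta_{t-1}=\Sigma_{t-1}^{-1}P(B_{t-1}\zeta_t),\qquad|\zeta_t|\le\rho_t+M_t\|\Delta_t\|,\tag{8}$$
where $\zeta_t=B_t^{d\top}\beta_t^d-\max_ab_t(H_t,a)^\top\beta_t^*$. Hence
$$\|\Gamma^{-1/2}C\Delta_1\|\le P(\omega_2\rho_2)+P(\omega_2M_2)\|\Delta_2\|,$$
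and, for $2\le t<T$,
$$P(\omega_tM_t)\|\Delta_t\|\le P(\omega_{t+1}\rho_{t+1})+P(\omega_{t+1}M_{t+1})\|\Delta_{t+1}\|.$$
Iterating proves part 1.

Since $d_t$ maximizes the fitted function, $\rho_t\le2M_t\|\hat\beta_t-\beta_t^d\|=O_P(m^{-1/2})M_t$ by Lemma S.1. Part 2 follows from (8) and the identity $g_t^d-g_t=B_t(\zeta_{t+1}-B_t^\top\Delta_t)$.

By (2), $\psi_t^d$ is $\Sigma_t^{-1}g_t^d$ plus a bounded linear transformation of $(g_{t+1}^d,\dots,g_T^d)$. By part 2, $\operatorname{Cov}(g^d)-\Omega=o_P(1)$. This gives both lower bounds in part 3. The upper bound follows from (2) by Minkowski's inequality and backward induction, using
$$\|\Sigma_t^{-1}PB_tB_{t+1}^{d\top}\|\le P(\|\Sigma_t^{-1}B_t\|M_{t+1}).$$

For part 4, let $\operatorname{gap}_t>0$ be the smallest positive shortfall of $b_t(H_t,a)^\top\beta_t^*$ from its maximum, with $\operatorname{gap}_t=\infty$ if all treatments tie. Put $\epsilon_t=\|\hat\beta_t-\beta_t^*\|$. The shortfall of $d_t$ under $\beta_t^*$ is at most $2M_t\epsilon_t$, and it is either zero or at least $\operatorname{gap}_t$. Thus
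$$\sqrt m\,P(\|B_{t-1}\|\rho_t)\le2\sqrt m\|\Delta_t\|PF+2\sqrt m\,\epsilon_t\,P\big(F1\{\operatorname{gap}_t\le2M_t\epsilon_t\}\big).$$
The last term is $o_P(1)$ by part 2 and dominated convergence. Backward induction in (8) completes the proof. ∎

Let $\mathcal G_t$ be generated by the blocks preceding the stage-$t$ learning block. Let $\mathcal G_1$ be generated by all blocks preceding the evaluation block. For $t\ge2$ define
$$s_{tj}=(D_{tj}^\top V_t^dD_{tj})^{1/2},\qquad\tau_{tj}=\frac{\sqrt mD_{tj}^\top\beta_t^d}{s_{tj}},\qquad Z_{tj}=\frac{\sqrt mD_{tj}^\top\hat\beta_t}{s_{tj}},$$
and let $\xi_t=\sqrt m(V_t^d)^{-1/2}(\hat\beta_t-\beta_t^d)$.

At each history with $D_{tj}\ne0$, we have $Z_{tj}=\tau_{tj}+e^\top\xi_t$ for a unit vector $e$. Both $\tau_{tj}$ and $e$ are $\mathcal G_t$-measurable. In particular,
$$|\tau_{tj}|1\{\tau_{tj}Z_{tj}\le0\}\le\|\xi_t\|=O_P(1).\tag{9}$$

Define measures on stages, pairs and trajectories by
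$$\int\varphi\,d\nu_t=\frac{\sum_jP(\tilde W_{tj}\varphi_{tj})}{\max(\tilde r,P\tilde W)},\qquad\nu=\sum_{t\ge2}\nu_t.$$
The measure $\nu$ has mass at most one and gives no mass to $\{D_{tj}=0\}$. Like $\kappa$, it is determined by the first two blocks. Its denominator equals $\tilde r$ with high probability. Finally, put
$$S_n=\int k(Z)\,d\nu,\qquad R_n=\int\tau^21\{\tau Z\le0\}\,d\nu,\qquad\delta_n=\sqrt N\,\|(CV_1^dC^\top)^{-1/2}C\Delta_1\|.$$
All three are $\mathcal G_1$-measurable. Since $|k|\le1$, we have $|S_n|\le1$. By (9), $R_n=O_P(1)$.

**Lemma S.4.** $\delta_n^2\le\kappa R_n+o_P(1)$ *and* $\hat\alpha=\alpha+\kappa S_n+o_P(1)$.

*Proof.* With high probability, $\hat\beta_t$ and $\beta_t^d$ are both within $\lambda_n/2$ of $\tilde\beta_t$. On this event, a maximizer for either vector is within $\lambda_nM_t$ of the maximum for $\tilde\beta_t$.

Suppose $\rho_t>0$ at some history. Let $j$ consist of $d_t(H_t)$ and a maximizer for $\beta_t^d$. The history then lies in $\tilde E_{tj}$, and we have $\tau_{tj}Z_{tj}\le0$ and $\sqrt m\rho_t=s_{tj}|\tau_{tj}|$. By Lemma S.3(3),
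$$\sqrt m\,\omega_t\rho_t\le(1+o_P(1))\sum_jW_{tj}1_{\tilde E_{tj}}|\tau_{tj}|1\{\tau_{tj}Z_{tj}\le0\}.$$
Lemma S.3(1), (6), (9) and the Cauchy–Schwarz inequality now give
$$\sqrt m\,\|\Gamma^{-1/2}C\Delta_1\|\le(1+o_P(1))\,\tilde rR_n^{1/2}+O_P(n^{-1/4})=\tilde r\{R_n^{1/2}+o_P(1)\}.$$
The last step uses $\tilde r\ge n^{-1/8}$. The first claim follows from $N/m\le\kappa/\tilde r^2$ and Lemma S.3(3).

By Lemmas S.1 and S.3, $\hat Z_{tj}=(1+o_P(1))Z_{tj}$ uniformly. Since $xk'(x)$ is bounded, $k(\hat Z_{tj})-k(Z_{tj})=o_P(1)$ uniformly. Given $\mathcal G_1$, the untruncated version of $\hat S$ therefore has mean $S_n+o_P(1)$. Its conditional variance is $O_P\{1/(N\tilde r^2)\}=o_P(1)$. Truncation can only bring it closer to $S_n$. ∎

## S.3 Proof of Theorem 3.1

Let $\Lambda(a,\delta)=\Pr\{\|X+\delta e\|^2>\chi_q^2(a)\}$, where $X\sim N(0,I_q)$ and $e$ is the first coordinate vector.

**Lemma S.5.** *Relation (4) holds, and $a\le\Lambda(a,\delta)\le a+\delta^2/4$.*

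*Proof.* Completing the square shows that $e^{-x^2}\phi(x-\tau)$ equals $3^{-1/2}e^{-\tau^2/3}$ times the $N(\tau/3,1/3)$ density. Under that density, $1-3x^2$ has mean $-\tau^2/3$. This proves the identity in (4). The inequality follows from $\Phi(-|\tau|)\le e^{-\tau^2/2}/2$ and $1/8<3^{-3/2}$.

The noncentral chi-squared law increases stochastically with its noncentrality, so $\Lambda\ge a$. The function $\Lambda(a,\cdot)$ is even, and differentiating the normal density gives
$$\partial_\delta^2\Lambda=\mathbb E\big[(X_1^2-1)1\{\|X+\delta e\|^2>\chi_q^2(a)\}\big]\le\mathbb E(X_1^2-1)_+=2\phi(1)<\tfrac12.$$
Taylor's theorem gives the upper bound. ∎

Apply Lemma S.1 to the evaluation block, conditionally on $\mathcal G_1$. The estimation errors in $\hat V_1^d$ and $\hat\alpha$ perturb the radius of the acceptance ball by $o_P(1)$. This radius is bounded, so the perturbation changes the Gaussian probability by a vanishing amount, uniformly in the center. Hence
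$$\Pr(\theta\notin\mathcal C_n)=\mathbb E\Lambda(\alpha+\kappa S_n,\delta_n)+o(1).\tag{10}$$

**Part 1.** By Lemma S.5, the right side of (10) is at least $\alpha-\varepsilon-o(1)$.

For the upper bound, fix $L$, and let $R_n^L$ be $R_n$ with the integral restricted to $|\tau|\le L$. By (9), $R_n=R_n^L$ whenever $\max_t\|\xi_t\|\le L$. Lemmas S.4 and S.5, with $\Lambda\le1$, give
$$\Pr(\theta\notin\mathcal C_n)\le\alpha+\mathbb E\big\{\kappa(S_n+R_n^L/4)\big\}+\Pr\big(\max_t\|\xi_t\|>L\big)+o(1).\tag{11}$$

By Lemma S.1, the conditional distribution function of $Z_{tj}-\tau_{tj}$ given $\mathcal G_t$ converges to $\Phi$ in probability. The convergence is uniform in its argument and over histories with $D_{tj}\ne0$. The function $k$ has bounded variation. Fubini's theorem therefore yields
$$\mathbb E\Big[\int k(Z)\,d\nu_t\,\Big|\,\mathcal G_t\Big]=-3^{-3/2}\int\tau^2e^{-\tau^2/3}\,d\nu_t+o_P(1),\tag{12}$$
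$$\mathbb E\Big[\int\tau^21\{\tau Z\le0,\ |\tau|\le L\}\,d\nu_t\,\Big|\,\mathcal G_t\Big]\le\int\tau^2\Phi(-|\tau|)\,d\nu_t+o_P(1).$$

All terms here are bounded, and $\kappa$ is $\mathcal G_t$-measurable. Summing over $t$ and using (4), we obtain $\limsup_n\mathbb E\{\kappa(S_n+R_n^L/4)\}\le0$. Let $n\to\infty$ and then $L\to\infty$ in (11). Since the sequence of laws was arbitrary, part 1 follows.

**Part 2.** Let $P$ be fixed. By (10), it suffices to prove
$$\delta_n=o_P(1),\qquad\mathbb E(\kappa S_n)\to0.\tag{13}$$

If $r(P)=0$, then $\kappa=o_P(1)$ by Lemma S.2, and (13) follows from Lemma S.4.

If $r(P)>0$, then $N/m=O_P(1)$, so Lemma S.3(4) gives $\delta_n=o_P(1)$. By Lemma S.2, the mass of $\nu$ outside the sets $E_{tj}^*$ is $o_P(1)$. On $E_{tj}^*$ we have $D_{tj}^\top\beta_t^*=0$, so with high probability
$$|\tau_{tj}|\le K\sqrt m\|\Delta_t\|=o_P(1).$$
The right side of (12) is thus $o_P(1)$, and bounded convergence gives (13).

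**Part 3.** We have
$$\operatorname{diam}\mathcal C_n\le2\big\{\chi_q^2(\alpha-\varepsilon)\,\|C\hat V_1^dC^\top\|/N\big\}^{1/2}.$$
Apply Lemma S.1 and (7).

**Part 4.** At a regular law $r(P)=0$. Hence $\kappa\to0$ and $x\to0$ in probability, which gives $\hat\alpha\to\alpha$ and $N/n\to1$.

Almost surely, $B_t^d=B_t^{d^*}$ whenever $\operatorname{gap}_t>2M_t\epsilon_t$. Dominated convergence, Lemma S.3(2) and (2) give $P\|\psi_1^d-\psi_1^{d^*}\|^2=o_P(1)$. By Lemma S.1 and (13), $\hat V_1^d\to V_1^{d^*}$ and
$$\hat\theta=\theta+\mathbb P_NC\psi_1^{d^*}+o_P(n^{-1/2}).$$
By Kolmogorov's maximal inequality, the sum of $\psi_1^{d^*}$ over the first $n-N=o_P(n)$ trajectories is $o_P(\sqrt n)$. We may therefore replace $\mathbb P_N$ by $\mathbb P_n$. ∎

## S.4 Proof of Theorem 4.1

**Part 1.** The variable $|G|+h(\mathbb V)$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. Thus $\hat u_s$ converges to its $1-\alpha$ quantile $u_s$. By contiguity this also holds under local alternatives. Validity follows from
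$$|G+f(\gamma+\mathbb V)-f(\gamma)|\le|G|+h(\mathbb V).$$

Since $h$ is even, the variables $G+h(\mathbb V)$ and $-G+h(\mathbb V)$ have the same law. Hence
$$\Pr\{|G|+h(\mathbb V)>u\}=\alpha-\Pr\{h(\mathbb V)>u+|G|\},$$
which gives $u_s\le u$. Taking $\gamma=0$ and $\gamma=-v$ shows that $h(v)\ge|f(v)|$. If $f\not\equiv0$, then $|f|$ is continuous and unbounded, so the subtracted probability is positive. Both strict conclusions follow.

**Part 2.** Write $z=z(\alpha)$ and $\eta=\Gamma^{1/2}r\le\bar\sigma$.

We first bound $\ell$. Let $\iota_n=1$ where $d_2=1$ and $\iota_n=-1$ where $d_2=2$. Put $a_n=\frac12P(w1_{\mathcal T}\iota_nD)$. Let $\sigma_n^2$ be the variance of $G+a^\top\mathbb V$, evaluated at $a=a_n$. Off $\mathcal T$ the learned rule converges to the optimal one. By (2), (3) and Lemma S.4,
$$\tfrac12\sqrt n\operatorname{diam}\mathcal C_n=(1+r^{4/3}/\varepsilon)^{1/2}\,z(\alpha+\kappa S_n)\,\sigma_n+o_P(1).$$

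At each tied history with $D\ne0$, each treatment is chosen with limiting probability $1/2$. Thus $\mathbb Ea_n\to0$. By Minkowski's inequality, $a_n^\top V_2a_n\le\eta^2/4$. It follows that
$$\mathbb E\sigma_n^2\le\bar\sigma^2(1+r^2/4)+o(1).$$
Taylor's theorem on $[\alpha-\varepsilon,\alpha+\varepsilon]$, together with (13) and $\kappa\to\varepsilon r^{2/3}$, gives
$$\mathbb E\{z(\alpha+\kappa S_n)^2\}\le z^2+K_1r^{4/3}+o(1),$$
where $K_1$ depends only on $\alpha$ and $\varepsilon$. The Cauchy–Schwarz inequality now gives the bound on $\ell$.

We next bound $u$. Since $w$ has one sign on $\mathcal T$,
$$h(\mathbb V)\ge|f(\mathbb V)|=\frac\eta2\int|Z^0|\,d\nu^0,$$
where $Z^0=D^\top\mathbb V/(D^\top V_2D)^{1/2}$, and $d\nu^0=W1_{\mathcal T}\,dP/r$ is a probability measure.

Condition on $G=y\bar\sigma$ with $y\ge1/3$. At each history, $Z^0\sim N(\varrho y,1-\varrho^2)$ for some $\varrho\in[-1,1]$. If $\varrho^2\ge1/2$, its mean exceeds $1/5$ in absolute value. Otherwise its density is at most $\pi^{-1/2}$. In either case $|Z^0|\ge1/5$ with probability at least $1/2$.

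The variable $\nu^0\{|Z^0|\ge1/5\}$ therefore lies in $[0,1]$ and has conditional mean at least $1/2$. It is at least $1/4$ with conditional probability at least $1/3$, and then $h(\mathbb V)\ge\eta/40$.

Put $b=\eta/(40\bar\sigma)\le1/40$ and $y_0=z+b/3$. Since $z>0.67$, we have $y_0-b>1/3$. As $\phi$ decreases on $(0,\infty)$,
$$\Pr\{G+h(\mathbb V)>\bar\sigma y_0\}\ge1-\Phi(y_0)+\tfrac13\{\Phi(y_0)-\Phi(y_0-b)\}\ge1-\Phi(y_0-b/3)=\alpha/2.$$
Thus $u\ge\bar\sigma y_0=z\bar\sigma+\eta/120$. ∎

## S.5 Proof of Theorem 4.2

Let $X_n\in\mathbb R^4$ have coordinates $2\sqrt n\,\mathbb P_n(1\{A_1=a,A_2=a'\}Y_2/s_a)$. Under $\mu=0$, the log likelihood ratio of the local alternative $\gamma$ is $\gamma^\top X_n-\|\gamma\|^2/2+o_P(1)$. Also,
$$\tfrac12\sqrt n\,\hat\theta_Q=\theta(X_n)+\vartheta U_n+o_P(1),$$
where $U_n$ is the standardized difference between the two first-stage means of $Y_1$. Jointly, $(X_n,U_n)\rightsquigarrow N(0,I_5)$.

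Every subsequence has a further subsequence along which $(1\{0\notin\mathcal D_n\},X_n,U_n)$ converges in law under $\mu=0$, say to $(J,X,U)$. By Le Cam's third lemma, the probability of excluding zero under the alternative $\gamma$ then tends to
$$p(\gamma)=\mathbb E\{J\exp(\gamma^\top X-\|\gamma\|^2/2)\}.$$
The function $p$ is real analytic. Validity gives $p\le\alpha$ on the cone $\mathcal N=\{\gamma:\theta(\gamma)=0\}$.

**Part 1.** Here $p=\alpha$ on $\mathcal N$. This cone contains a relatively open subset of the hyperplane $\gamma_{11}=\vartheta\gamma_{21}$, so $p=\alpha$ on the whole hyperplane.

Take $\gamma_{12}=K>0$, with the other coordinates zero. This point lies in the hyperplane, and its true parameter value is $2K/\sqrt n$. Both this value and zero are covered with limiting probability $1-\alpha$. They are therefore covered together with probability at least $1-2\alpha-o(1)$. The initial subsequence was arbitrary, so the claim follows.

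**Part 2.** Suppose that $\Pr_0(\mathcal D_n\subseteq\mathrm{ACI})\to1$ along a subsequence, and construct $J$ along a further subsequence. Exactness gives $p(0)=\mathbb EJ=\alpha$.

The cone $\mathcal N$ contains the negatives of all four coordinate vectors, so every coordinate of $\nabla p(0)$ is nonnegative. It also contains $(\vartheta,\vartheta,1,1)$, so a strictly positive combination of these coordinates is nonpositive. Hence $\nabla p(0)=0$.

The second derivatives of $p$ along the negative coordinate directions must then be nonpositive. That is, $\mathbb E\{J(X_{aa'}^2-1)\}\le0$ for all $a,a'$. In particular,
$$\mathbb E\{J(X_{11}^2+X_{12}^2)\}\le2\alpha.\tag{14}$$

Containment in the ACI and the portmanteau theorem force $J=1$ almost surely on $\{\theta(X)+\vartheta U>u/2\}$. In this model $u/2$ is the $1-\alpha/2$ quantile of
$$\max(X_{11},X_{12})-\vartheta\min(X_{21},X_{22})+\vartheta U.$$
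As $\vartheta\to0$, this quantile tends to the solution $u_0$ of $\Phi(u_0)^2=1-\alpha/2$. The left side of (14) is thus at least a quantity that depends only on $(\alpha,\vartheta)$ and tends to
$$\mathbb E\big[(X_{11}^2+X_{12}^2)1\{\max(X_{11},X_{12})>u_0\}\big]=\alpha+2u_0\phi(u_0)\Phi(u_0).$$

For $\alpha\le1/4$ we have $\Phi(u_0)\ge\sqrt{7/8}$, so $u_0>3/2$ and $u_0^2\Phi(u_0)>2$. The inequality $\phi(u_0)>u_0\{1-\Phi(u_0)\}$ gives
$$2u_0\phi(u_0)\Phi(u_0)>4\{1-\Phi(u_0)\}\ge2\{1-\Phi(u_0)^2\}=\alpha.$$
This contradicts (14) for all sufficiently small $\vartheta$. ∎
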